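# Simultaneous Inference for Covariate-Adjusted Functional Data: A Phase Transition in the Maximal Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liebl (2019a) compares electricity prices before and after Germany's nuclear phaseout using a pointwise normal approximation for the Local Linear Kernel (LLK) estimator of a covariate-adjusted mean function. We derive the limit law of the maximal deviation of this estimator for weakly dependent curves with any polynomially bounded number of points per curve. The law has a phase transition which is invisible pointwise. For bandwidths of equal order, it occurs where the finite sample correction of the variance overtakes the classical variance term. We also obtain feasible confidence bands and a simultaneous two-sample test that are valid in all phases.

*Keywords:* extreme value theory, functional data analysis, local linear kernel estimation, multiplier bootstrap, time series analysis.

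## 1. Introduction

Under which market conditions did electricity become more expensive after Germany closed part of its nuclear capacity in March 2011? Liebl (2019a) studies this question in the model

$$Y_{ij}=\mu(U_{ij},Z_i)+X_i^c(U_{ij},Z_i)+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m.$$

Here $Y_{ij}$ and $U_{ij}$ are price and demand in hour $j$ of day $i$, $Z_i$ is the temperature, $X_i^c$ is a centered random price curve, and $\epsilon_{ij}$ is noise. His Theorem 2.1 states that the LLK estimator of $\mu$ is asymptotically normal at a fixed point when $m/n^{1/5}\to0$. Its variance consists of a classical term $V^{I}$ and an asymptotically negligible correction $V^{II}$. The application then tests at 18 points with a Bonferroni adjustment.

To identify the whole region of increased prices, one needs the distribution of the largest standardized error. Our objective is to find this distribution, without a sparsity condition. The difficulty is that the error has two components. One decorrelates within a bandwidth in both directions. The other decorrelates in temperature, but stays correlated over the entire range of demand. We show that only the region where the first component has a sufficiently large share of the variance contributes to the classical extreme value limit. If there is no such region, the maximum follows a Gumbel law with a different location and scale.

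For covariate-adjusted functional data, Jiang and Wang (2010) prove pointwise normality for bounded $m$, and Liebl (2019b) treats sparse and dense independent curves. Shimizu (2024) proves pointwise normality and uniform consistency for independent clusters with cluster-level regressors, and leaves confidence bands open. Without covariates, bands are available from Zheng, Yang and Härdle (2014) for sparse data, and from Cai and Hu (2024) and Lou and Wu (2026) across sampling regimes. In those models the curve component is not localized, so the competition studied here does not arise. Dette and Wu (2021) construct bootstrap confidence surfaces in which the second argument is time. To our knowledge, the limit law in the present model is new even for independent days.

Several ideas are borrowed. The classical limit is due to Bickel and Rosenblatt (1973) and Rosenblatt (1976). The threshold, the first-order size of the maximum and the truncation argument have counterparts in the two-level generalized random energy model (Derrida, 1985; Bovier and Kurkova, 2004), a discrete model with constant variance shares. Our Gaussian and bootstrap approximations follow the approach of Chernozhukov, Chetverikov and Kato (2017). Ehrhard's inequality has been applied to Gaussian suprema by, among others, Paouris and Valettas (2018).

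Section 2 states the limit law and Section 3 gives feasible procedures. Section 4 applies the results to the usual bandwidths, and Section 5 concludes. Assumptions and proofs are in the supplement after the references.

## 2. Nonparametric simultaneous inference

Write $x=(u,z)$ and fix a rectangle $\mathcal D=[u_0,u_1]\times[z_0,z_1]\subset(0,1)^2$ of area $|\mathcal D|>0$. For a kernel $\kappa$ and bandwidths $h$ and $b$, let

$$K_{ij}(x)=\frac1{hb}\kappa\Big(\frac{U_{ij}-u}h\Big)\kappa\Big(\frac{Z_i-z}b\Big),\qquad D_{ij}(x)=\Big(1,\frac{U_{ij}-u}h,\frac{Z_i-z}b\Big)^\top .$$

The LLK estimator is $\hat\mu(x)=\sum_{ij}w_{ij}(x)Y_{ij}$, where

$$w_{ij}=\frac{K_{ij}}{nm}(1,0,0)S^{-1}D_{ij},\qquad S=\frac1{nm}\sum_{ij}K_{ij}D_{ij}D_{ij}^\top .$$

Put $\nu_2=\int t^2\kappa(t)dt$, $R=\int\kappa^2$ and $\Lambda=R^{-1}\int(\kappa')^2$. Let $f$ and $f_2$ be the densities of $(U_{i1},Z_i)$ and $(U_{i1},U_{i2},Z_i)$. Let $\gamma(u,u',z)=\mathbb E X_i^c(u,z)X_i^c(u',z)$ and $\sigma^2=\mathbb E\epsilon_{ij}^2$. The bias and variance terms are

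$$B(x)=\frac{\nu_2}2\big\{h^2\mu^{(2,0)}(x)+b^2\mu^{(0,2)}(x)\big\},$$

$$V^{I}(x)=\frac{R^2}{nmhb}\,\frac{\gamma(u,u,z)+\sigma^2}{f(x)},\qquad V^{II}(x)=\frac{m-1}m\,\frac R{nb}\,\frac{\gamma(u,u,z)f_2(u,u,z)}{f(x)^2}.$$

If the $U_{ij}$ are independent given $Z_i$, then $f_2/f^2=1/f_Z$ and these are Liebl's variance terms. The general factor also appears in Shimizu (2024). The bias constant is $\nu_2$, where Liebl (2019a) prints $\nu_2^2$.

With $V=V^I+V^{II}$, define

$$T_n=\frac{\hat\mu-B-\mu}{\sqrt V},\qquad M_n=\sup_{\mathcal D}|T_n|,\qquad \rho(x)=\frac{V^I(x)}{V(x)}.$$

The normalizing constants and the critical variance share are

$$y_U=\sqrt{2\log(1/h)},\qquad y_Z=\sqrt{2\log(1/b)},\qquad a_n=\sqrt{y_U^2+y_Z^2},$$

$$d_n=a_n+\frac1{a_n}\log\frac{2\Lambda a_n}{(2\pi)^{3/2}},\qquad \rho_c=\frac{y_U^2}{a_n^2}.$$

Both $\rho$ and $\rho_c$ depend on $n$, and neither needs to converge.

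**Theorem 2.1 (Limit law of the maximal deviation).** *Suppose that Assumptions A1–A5 of the supplement hold. Then $T_n(x)$ is asymptotically standard normal for each $x\in\mathcal D$, and the following statements hold for every $s\in\mathbb R$.*

*(a) With the effective area*

$$\mathcal A_n=\int_{\mathcal D}\sqrt{\rho(x)}\;\Phi\bigg(a_n\frac{\sqrt{1-\rho_c}-\sqrt{1-\rho(x)}}{\sqrt{\rho(x)}}\bigg)dx,$$

*we have*

$$P\{a_n(M_n-d_n)\le s\}-\exp(-\mathcal A_ne^{-s})\to0 .$$

*(b) Let $\rho_*=\min(\rho_c,\max_{\mathcal D}\rho)$ and $a_n^*=y_Z/\sqrt{1-\rho_*}$. There are constants*

$$d_n^*=(1+o(1))\big(\sqrt{\rho_*}\,y_U+\sqrt{1-\rho_*}\,y_Z\big),$$

*not depending on $s$, such that*

$$P\{a_n^*(M_n-d_n^*)\le s\}\to\exp(-e^{-s}).$$

In part (a), the factor $\Phi(\cdot)$ tends to one where $\rho-\rho_c$ stays above a positive constant, and to zero where it stays below a negative one. It describes the transition in a window of width $(\log n)^{-1/2}$. Thus a region can drop out of the limit although $T_n$ is asymptotically standard normal at each of its points. If $\mathcal A_n\to0$, the classical normalization degenerates. Part (b) gives a nondegenerate limit in every case.

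The theorem also determines when the correction $V^{II}$ is needed. Let $M_n^I$ be defined like $M_n$, with $V^I$ in place of $V$.

**Corollary 2.1 (Necessity of the correction).** *Assume also that $mh\to0$. For $\alpha\in(0,1)$, let $c_\alpha=d_n+s_\alpha/a_n$, where $\exp(-|\mathcal D|e^{-s_\alpha})=1-\alpha$. Then $P(M_n\le c_\alpha)\to1-\alpha$. By contrast, $P(M_n^I\le c_\alpha)\to1-\alpha$ if and only if $mh\log n\to0$, and this probability tends to zero if $mh\log n\to\infty$.*

## 3. Practical approximations

We estimate the bias by comparing two bandwidths, in the spirit of Schucany and Sommers (1977). Let $\hat\mu^{\rm p}$ be the LLK estimator with bandwidths $h\log n$ and $b\log n$, and put

$$\hat B=\frac{\hat\mu^{\rm p}-\hat\mu}{\log^2n-1},\qquad\tilde\mu=\hat\mu-\hat B .$$

The two variance terms are estimated together from the daily residual sums:

$$\hat\xi_i(x)=\sum_jw_{ij}(x)\{Y_{ij}-\hat\mu(U_{ij},Z_i)\},\qquad\hat V(x)=\sum_i\hat\xi_i(x)^2 .$$

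Draw independent standard normal multipliers $g_i$. Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{\mathcal D}|\sum_ig_i\hat\xi_i|/\hat V^{1/2}$ given the data. No block length, long-run variance or knowledge of the phase is required.

**Theorem 3.1 (Confidence band).** *Under A1–A5,*

$$P\big\{|\tilde\mu(x)-\mu(x)|\le\hat c_\alpha\hat V(x)^{1/2}\text{ for all }x\in\mathcal D\big\}\to1-\alpha .$$

For two samples $A$ and $B$, let $\hat c^{AB}_\alpha$ be the conditional $(1-\alpha)$-quantile of

$$\sup_{\mathcal D}\frac{\sum_ig_i^A\hat\xi_i^A-\sum_ig_i^B\hat\xi_i^B}{(\hat V_A+\hat V_B)^{1/2}}.$$

Reject $H_0(x):\mu_A(x)\le\mu_B(x)$ wherever $\tilde\mu_A-\tilde\mu_B>\hat c_\alpha^{AB}(\hat V_A+\hat V_B)^{1/2}$.

**Corollary 3.1 (Simultaneous two-sample test).** *Let the samples be independent, let each satisfy A1–A5, and let $n_A\asymp n_B\asymp n$. The probability of any false rejection in $\mathcal D$ is at most $\alpha+o(1)$, and it tends to $\alpha$ if $\mu_A=\mu_B$ on $\mathcal D$. For some constant $C$, with probability tending to one, the test rejects at all points of $\mathcal D$ where $\mu_A-\mu_B\ge C\{(V_A+V_B)\log n\}^{1/2}$.*

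## 4. Application

Consider the bandwidths

$$h\asymp b\asymp\max\{(nm)^{-1/6},n^{-1/5}\},$$

which are those of Liebl (2019a) in the sparse case. They satisfy A5 whenever the moment order in A4 is $q>3$. Here $\rho_c\to1/2$, so the transition occurs at $V^{II}=V^I$.

**Sparse data.** If $m/n^{1/5}\to0$, then $mh\to0$ and $\mathcal A_n\to|\mathcal D|$. The correction is negligible pointwise throughout this range. By Corollary 2.1, it can be dropped from the band only if $m=o(n^{1/5}\log^{-6/5}n)$.

**Intermediate data.** If $mh$ tends to a positive constant, then $\rho$ has a limit $\rho_\infty$. Provided that $\{\rho_\infty=1/2\}$ is a null set,

$$\mathcal A_n\to\int_{\mathcal D\cap\{\rho_\infty>1/2\}}\sqrt{\rho_\infty(x)}\,dx .$$

If $\bar\rho=\max_{\mathcal D}\rho_\infty<1/2$, then $M_n/a_n\to(\sqrt{\bar\rho}+\sqrt{1-\bar\rho})/\sqrt2<1$ in probability.

**Dense data.** If $m/n^{1/5}\to\infty$, then $a_n^*\sim d_n^*\sim y_Z$, and $M_n/a_n\to1/\sqrt2$ in probability.

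The inequality $V^{II}>V^I$ does not require large $m$. As an illustration, take $m=12$ as in the electricity study, an independent uniform design, the Epanechnikov kernel and $\gamma(u,u,z)=4\sigma^2$. Then $V^{II}/V^I=44h/3$, which exceeds one for $h\ge0.07$.

## 5. Discussion

Pointwise, the two variance components simply add up. For the maximal deviation, their ratio determines which part of the domain contributes and which normalization applies. The band of Section 3 is asymptotically exact on both sides of the transition and inside the critical window.

Our results concern interior rectangles and deterministic bandwidths. They use stronger dependence and moment conditions than Liebl (2019a) states, for reasons given in the supplement. When $\mathcal A_n\to0$, we identify the scale and the limit law, but the centering $d_n^*$ only to first order. The bootstrap does not need this constant.

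---

# Supplement

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences. We write $\bar\Phi=1-\Phi$ and $v_n=(nb)^{-1}+(nmhb)^{-1}$.

**A1 (Asymptotic Scenario).** $n\to\infty$ and $1\le m=m_n\le n^C$. The laws below do not depend on $n$.

**A2 (Random Design).** There is a stationary sequence $(Z_i,p_i)$, where $Z_i\in[0,1]$ and $p_i\le C$ is a random density on $[0,1]$. Given this sequence, the $U_{ij}$, $j\ge1$, are independent over $i$ and $j$, with densities $p_i$. The pairs $(Z_0,Z_l)$, $l\ge1$, have uniformly bounded densities.

**A3 (Smoothness & Kernel).** The functions $f$, $f_2$, $\gamma$ and the second derivatives of $\mu$ are Hölder continuous with exponent $\theta\in(0,1]$. The functions $f(u,z)$, $f_2(u,u,z)$ and $\gamma(u,u,z)$ are positive on $[0,1]^2$. The kernel is a symmetric probability density, Lipschitz on $\mathbb R$ and supported in $[-1,1]$.

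**A4 (Moments & Dependency).** The design, the sequence $(X_i^c)$ and the array $(\epsilon_{ij})$ are mutually independent. The $X_i^c$ form a stationary sequence of centered continuous fields, and the $\epsilon_{ij}$ are iid and centered. For some $q>2$, $\mathbb E\|X_i^c\|_\infty^q+\mathbb E|\epsilon_{ij}|^q<\infty$. The sequence $(Z_i,p_i,X_i^c)$ is $\beta$-mixing with $\beta(l)\le Ce^{-cl}$.

**A5 (Bandwidths).** For large $n$,

$$h+b\le n^{-c},\qquad n^{1-2/q}b\ge n^c,\qquad(nm)^{1-2/q}hb\ge n^c,\qquad h^4+b^4\le Cv_n .$$

These assumptions give $V\asymp v_n=O(n^{-c})$ and $y_U\asymp y_Z\asymp\sqrt{\log n}$.

**Remark.** Decaying autocovariances alone do not justify the variance $V$. Suppose that a day's design is copied from the previous day with probability $1/2$ and is otherwise drawn afresh. Let $X_i^c$ be constant in $x$ and follow a Gaussian AR(1) process with positive coefficient. All autocovariances decay geometrically, yet the repeated design points add a variance term of the order of $V^I$.

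The threshold $q=3$ in Section 4 cannot be lowered. Take bounded $m$, $\kappa(0)>0$, and symmetric Pareto errors of index $q'\in(2,3)$. Reversing the sign of the largest absolute error with design point in $\mathcal D$ preserves the law of the data. It changes $T_n$ at that point by an amount of order $n^{1/q'-1/3}$. Hence $M_n\ge n^c$ with probability at least $1/2-o(1)$.

## A. Proofs

We use the inequalities of Bernstein and Rosenthal, and those of Dudley, Slepian and Borell–TIS (Adler and Taylor, 2007). By Berbee's (1979) lemma, at most $n$ blocks separated by lags of at least $l$ can be replaced by independent copies, outside an event of probability $n\beta(l)$. We also need three further results.

**(T1)** Consider centered vectors with at most $n^C$ coordinates, whose variances lie in $[c,C]$. Compare them by the Kolmogorov distance between their largest coordinates.

- A sum of at most $n$ independent centered vectors with entries bounded by $\tau$ is within $C(\tau^2\log^7n)^{1/6}$ of the Gaussian vector with the same covariance (Chernozhukov et al., 2017, Proposition 2.1).
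- Gaussian vectors whose covariances differ entrywise by at most $\Delta$ are within $C\sqrt\Delta\log n$ of each other (Chernozhukov et al., 2022, Proposition 2.1).
- The maximum of a Gaussian vector falls in a given interval of length $\delta$ with probability at most $C\delta\sqrt{\log n}$ (Chernozhukov et al., 2017, Lemma A.1).

Consequently, perturbations of size $o_p(\log^{-1/2}n)$ do not affect these approximations. Absolute values are covered by appending the negatives of all coordinates.

**(T2)** For a continuous centered Gaussian field $F$ on a compact set, the $\Phi(y)$-quantile of $\sup|F|$ is convex in $y$. This is Ehrhard's (1983) inequality for the convex sets $\{\sup|F|\le t\}$.

**(T3)** Let $F$ be a continuous centered stationary Gaussian field on $\mathbb R^2$. Suppose its covariance is $1-(\lambda_1x_1^2+\lambda_2x_2^2)/2+o(|x|^2)$ at zero, with $\lambda_1,\lambda_2>0$, and is less than one elsewhere. For fixed $T$ and a fixed square $\mathcal R$, as $t\to\infty$,

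$$P\Big(\sup_{[0,T/t]^2}F>t\Big)\sim\bar\Phi(t)\prod_{k=1}^2\Big(1+T\sqrt{\tfrac{\lambda_k}{2\pi}}\Big),\qquad P\Big(\sup_{\mathcal R}F>t\Big)\sim|\mathcal R|\frac{\sqrt{\lambda_1\lambda_2}}{2\pi}t^2\bar\Phi(t).$$

These are the quadratic cases of Lemma 6.1 and Theorem 7.1 in Piterbarg (1996).

### A.1. Reduction to a Gaussian field

**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_n$ be vectors with at most $n^C$ coordinates and mixing coefficients as in A4. Write $|\cdot|$ for the largest absolute entry and put $\Sigma=\sum_i\mathbb E\zeta_i\zeta_i^\top$. Suppose that $\sum_i\mathbb E|\zeta_i|^q\le n^{-c_0}$ for some $c_0>0$, and that $\mathbb E\zeta_{ik}^2\le C/n$.*

*(i) We have $|\sum_i(\zeta_i-\mathbb E\zeta_i)|=O_p(\log^3n)$ and $|\sum_i\zeta_i\zeta_i^\top-\Sigma|=O_p(n^{-c})$.*

*(ii) Suppose also that $\mathbb E\zeta_i=0$, $\Sigma_{kk}\ge c$, and $|\mathbb E\zeta_i\zeta_l^\top|\le n^{-1-c_0}$ for $i\ne l$. Then the Kolmogorov distance between the maxima of $\sum_i\zeta_i$ and $N(0,\Sigma)$ tends to zero.*

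**Proof.** Let $\delta=\min\{c_0/(2q),1/2\}$ and $\tau=n^{-\delta}$. For $k=0,1,2$,

$$\sum_i\mathbb E|\zeta_i|^k1(|\zeta_i|>\tau)\le n^{-c_0/2}.\tag{A.1}$$

We may therefore replace $\zeta_i$ by $\zeta_i1(|\zeta_i|\le\tau)$. Put $l_0=\lceil\log^2n\rceil$, so that $n\beta(l_0)\to0$.

For (i), split the indices into residue classes modulo $l_0$, and apply Berbee's lemma and Bernstein's inequality within each class. Uniformly over classes and coordinates, the centered sums are $O_p(\sqrt{\log n})$. The products $\zeta_{ik}\zeta_{ik'}$ are bounded by $\tau^2$ and their variances add up to at most $C\tau^2$, so their centered sums are $O_p(\tau\sqrt{\log n})$. Adding over the classes proves (i).

For (ii), center the truncated vectors. Divide the indices alternately into long blocks of length $l_1=\lceil n^{\delta/2}\rceil$ and short blocks of length $l_0$.

The covariances between distinct indices in a common block add up to $O(l_1n^{-c_0/2})$. Indeed, before truncation they total at most $l_1n^{-c_0}$. Truncation changes the term of a pair $(i,l)$ by at most the sum of the $i$th and $l$th terms of (A.1) with $k=2$. Centering changes the total by at most $n^{-c_0}$.

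The individual variances in short blocks add up to $O(l_0/l_1)$. Hence the variances of the short block sums total $O(n^{-c})$. By Berbee's lemma and Bernstein's inequality, these blocks contribute $O_p(n^{-c})$.

The long block sums can be taken independent. They are bounded by $2l_1\tau\le4n^{-\delta/2}$, and their covariances total $\Sigma+O(n^{-c})$. Now apply (T1). ∎

We next define the approximating field. Let $r(t)=R^{-1}\int\kappa(v)\kappa(v+t)dv$. Then $r\ge0$, $r(t)<1$ for $t\ne0$, $r(t)=0$ for $|t|\ge2$, and $r(t)=1-\Lambda t^2/2+o(t^2)$.

Put $\Gamma=f_2\gamma$. For each $z$, both factors are nonnegative definite kernels in $(u,u')$, the first by A2. Hence so is $\Gamma$. Let $\bar\Gamma$ be the associated correlation kernel.

On a rectangle slightly larger than $\mathcal D$, let $G_1$ and $G_2$ be independent centered Gaussian fields with covariances

$$r\Big(\frac{u-u'}h\Big)r\Big(\frac{z-z'}b\Big)\qquad\text{and}\qquad\frac1{Rb}\int\kappa\Big(\frac{t-z}b\Big)\kappa\Big(\frac{t-z'}b\Big)\bar\Gamma(u,u',t)\,dt ,$$

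respectively. Set

$$G=\sqrt\rho\,G_1+\sqrt{1-\rho}\,G_2 .$$

We use the following properties repeatedly.

- Both fields have unit variance and are independent across $z$-distances of at least $2b$. The field $G_1$ is also independent across $u$-distances of at least $2h$.
- For fixed $u$, the covariance of $G_2(u,\cdot)$ is exactly $r((z-z')/b)$. Moreover, $\mathbb E\{G_2(u,z)-G_2(u',z)\}^2\le C|u-u'|^\theta$.
- The functions $\sqrt\rho$ and $\sqrt{1-\rho}$ are Hölder continuous uniformly in $n$, because $V^{II}/V^I$ equals $(m-1)h$ times a fixed positive Hölder function.

All kernel sums below have Hölder constants of order $O_p(n^C)$. The same holds for the estimators and bootstrap fields, once $S^{-1}$ and $V/\hat V$ are shown to be bounded. Dudley's inequality gives the corresponding modulus of continuity for $G$. Suprema can therefore be replaced by maxima over a sufficiently fine grid of polynomial size, with error $O_p(n^{-2})$. We do so without further comment.

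Write $e_{ij}=X_i^c(U_{ij},Z_i)+\epsilon_{ij}$ and

$$\zeta_i(x)=\frac1{nmf(x)\sqrt{V(x)}}\sum_jK_{ij}(x)e_{ij}.$$

**Lemma A.2 (Linearization).** *The following statements hold uniformly on $\mathcal D$, even without the last condition in A5.*

*(i) On the grid, the $\zeta_i$ satisfy all conditions of Lemma A.1, with $\Sigma(x,x')=\mathbb EG(x)G(x')+O(n^{-c})$.*

*(ii) $\hat\mu-B-\mu=\sqrt V\sum_i\zeta_i+O_p\{n^{-c}(\sqrt{v_n}+h^2+b^2)\}$.*

*(iii) $\sum_i(\hat\xi_i/\sqrt V-\zeta_i)^2=O_p(n^{-c})$.*

**Proof.** For a fixed polynomial $\varphi$, consider

$$\xi_i(x)=\frac1{nm}\sum_jK_{ij}(x)\,\varphi\Big(\frac{U_{ij}-u}h,\frac{Z_i-z}b\Big)e^\circ_{ij},$$

where either $e^\circ_{ij}=1$ or $e^\circ_{ij}=e_{ij}$. These fields are functions of $(Z_i,p_i,X_i^c)$ and of independent daily randomizations, so they inherit the mixing rate. Separating the terms $j=j'$ and $j\ne j'$ gives $\mathbb E\xi_i(x)^2\le Cv_n/n$.

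Choose $O(1/h)$ intervals $I$ of length $4h$ such that every kernel window in $u$ lies in one of them. Let

$$N_i=\max_I\sum_j1(U_{ij}\in I)(1+|\epsilon_{ij}|),\qquad k=mh .$$

Given $p_i$, each sum has mean at most $Ck$. Rosenthal's inequality for the centered sums yields

$$\mathbb EN_i^q\le C\{k^q+h^{-1}(k+k^{q/2})\}\le C\{k^q+m(1+k)^{q/2}\}.$$

We have $\sup|\xi_i|\le C(1+\|X_i^c\|_\infty)N_i/(nmhb)$, where the two random factors are independent. Since $(nmhb)^2v_n=nbk(1+k)$,

$$n\,\mathbb E\sup|\xi_i/\sqrt{v_n}|^q\le C\{n(nb)^{-q/2}+nm(nmhb)^{-q/2}\}=O(n^{-c}).$$

Lemma A.1(i) now gives, uniformly in $x$,

$$\sum_i(\xi_i-\mathbb E\xi_i)=O_p(\sqrt{v_n}\log^3n),\qquad\sum_i\xi_i^2=O_p(v_n).\tag{A.2}$$

*Part (i).* For $i\ne l$, Assumption A2 gives $\mathbb EK_{ij}(x)K_{lj'}(x')\le C$. Together with A4, this implies

$$|\mathbb E\zeta_i(x)\zeta_l(x')|\le C/(n^2v_n)\le Cb/n.$$

Write $r_U=r((u-u')/h)$ and $r_Z=r((z-z')/b)$. A change of variables and A3 show that $f(x)f(x')\sqrt{V(x)V(x')}\,\Sigma(x,x')$ equals

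$$\frac{R^2}{nmhb}f(x)\{\gamma(u,u,z)+\sigma^2\}r_Ur_Z+\frac{m-1}m\frac R{nb}\Gamma(u,u',z)r_Z+O(n^{-c}v_n).$$

The two terms come from $j=j'$ and $j\neq j'$. The same expression holds with $\mathbb EG(x)G(x')$ in place of $\Sigma(x,x')$, by Hölder continuity and the compact support of $r$.

*Part (ii).* By (A.2) with $e^\circ_{ij}=1$, each empirical kernel moment equals $f(x)$ times the corresponding moment of the product kernel, up to $O_p(n^{-c})$. In particular, $S=f\operatorname{diag}(1,\nu_2,\nu_2)+O_p(n^{-c})$ and

$$(1,0,0)S^{-1}=(1/f,0,0)+O_p(n^{-c}).\tag{A.3}$$

The weights reproduce affine functions, and $\sum_{ij}|w_{ij}|=O_p(1)$. A second-order Taylor expansion thus gives

$$\sum_{ij}w_{ij}\mu(U_{ij},Z_i)=\mu+B+O_p\{n^{-c}(h^2+b^2)\}.$$

By (A.2) and (A.3), $\sum_{ij}w_{ij}e_{ij}=\sqrt V\sum_i\zeta_i+O_p(n^{-c}\sqrt{v_n})$.

*Part (iii).* Apply (ii) and (A.2) on a larger rectangle. All residuals that receive a nonzero weight then differ from $e_{ij}$ by $O_p(n^{-c})$, uniformly. By (A.2) and (A.3),

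$$\sum_i\Big(\sum_j|w_{ij}|\Big)^2=O_p(v_n),\qquad\sum_i\Big(\sum_jw_{ij}e_{ij}-\sqrt V\zeta_i\Big)^2=O_p(n^{-c}v_n).$$

These three bounds prove the claim. ∎

Lemmas A.1 and A.2, (T1) and the last condition in A5 give

$$\sup_t\Big|P(M_n\le t)-P\Big(\sup_{\mathcal D}|G|\le t\Big)\Big|\to0.\tag{A.4}$$

Applied to a single coordinate, they give the pointwise normality in Theorem 2.1.

### A.2. The effective area

Let $W_1$ and $W_2$ be independent centered stationary Gaussian fields on $\mathbb R^2$, with covariances $r(x_1)r(x_2)$ and $r(x_2)$. For a constant $\rho$, put

$$F=\sqrt\rho\,W_1+\sqrt{1-\rho}\,W_2,\qquad H=\sqrt\rho\,W_2-\sqrt{1-\rho}\,W_1 .$$

Let $\Pi(t)=\Lambda(2\pi)^{-3/2}te^{-t^2/2}$.

**Lemma A.3.** *For a fixed square $\mathcal R$, as $t\to\infty$,*

$$P\big\{\varsigma F(x)>t,\ \varsigma H(x)\le w\text{ for some }x\in\mathcal R,\ \varsigma=\pm1\big\}=2|\mathcal R|\,\Pi(t)\{\sqrt\rho\,\Phi(w)+o(1)\},$$

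*uniformly in $\rho\in(0,1]$ and $w\in(-\infty,\infty]$.*

**Proof.** The covariance of $F$ is nonnegative, so $F(x)-F(x')$ has variance at most 2. By Borell–TIS, exceedances of both signs occur together with probability at most $e^{-t^2+O(t)}$. It suffices to treat $\varsigma=1$.

Result (T3) applies with $(\lambda_1,\lambda_2)=(\rho\Lambda,\Lambda)$. By Slepian's inequality, its two probabilities increase with $\rho$. The limiting constants are continuous, so (T3) holds uniformly for $\rho\ge\rho_0>0$. By monotonicity it is also locally uniform in $T$. For $\rho\le\rho_0$, both sides of the claim are at most $\{C\sqrt{\rho_0}+o(1)\}\Pi(t)$. We may thus assume $\rho\ge\rho_0$.

Fix $T\geq 1$ and divide $\mathcal R$ into congruent squares of side $(T+o(1))/t$. Consider one of them, with corner $0$, and write $H_0=H(0)$. On this square,

$$\mathbb EF(x)H(x')=\sqrt{\rho(1-\rho)}\,r(x_2-x_2')\{1-r(x_1-x_1')\}=O(t^{-2}).\tag{A.5}$$

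We first show that an exceedance is nearly independent of $H_0$. Take an independent standard normal $H'$ and set

$$F'(x)=F(x)+(H'-H_0)\,\mathbb E\{F(x)H_0\} .$$

Then $F'$ has the law of $F$ and is independent of $H_0$, while $F$ is independent of $H'$. Put $\bar H=\max(|H_0|,|H'|)$ and distinguish three cases.

- The event $\bar H>2t$ has probability $o(\bar\Phi(t))$.
- If $\sqrt t<\bar H\le2t$ and either field exceeds $t$, then both exceed $t-C/t$. By the two independence relations and (T3), this has probability $o(\bar\Phi(t))$.
- If $\bar H\le\sqrt t$, the fields differ by $O(t^{-3/2})$. By (T3), $\sup F$ lies this close to $t$ with probability $o(\bar\Phi(t))$.

Hence, uniformly in $w$,

$$P(\sup F>t,\ H_0\le w)=\{\Phi(w)+o(1)\}P(\sup F>t).\tag{A.6}$$

Let $N$ count the squares on which $F$ exceeds $t$. Let $N_w$ count those among them whose corner satisfies $H\le w$. By (T3),

$$\mathbb EN=|\mathcal R|\Pi(t)\{\sqrt\rho+O(1/T)+o(1)\},\qquad P(N\ge1)=|\mathcal R|\Pi(t)\{\sqrt\rho+o(1)\}.$$

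Since $0\le\mathbb EN_w-P(N_w\ge1)\le\mathbb EN-P(N\ge1)$, equation (A.6) yields

$$P(N_w\ge1)=|\mathcal R|\Pi(t)\{\sqrt\rho\,\Phi(w)+O(1/T)+o(1)\}.$$

It remains to control the oscillation of $H$. Suppose that $\sup F>t$ and $\sup|H-H_0|>\varepsilon$ on a square. Then, for any $\delta>0$, one of the fields $F(x)\pm\delta t\{H(x')-H_0\}$ exceeds $(1+\delta\varepsilon)t$. These fields have bounded expected suprema. By (A.5), their variances are at most $1+C_T\delta^2+o(1)$. For small $\delta$, Borell–TIS bounds the probability by $e^{-(1+c)t^2/2}$, and there are only $O(t^2)$ squares.

Up to probability $o(\Pi(t))$, the event of interest therefore lies between $\{N_{w-\varepsilon}\ge1\}$ and $\{N_{w+\varepsilon}\ge1\}$. Let $\varepsilon\to0$ and $T\to\infty$. ∎

**Proof of Theorem 2.1(a).** By (A.4), it suffices to study $G$. Let $t=d_n+(s+o(1))/a_n$, so that $2\Pi(t)\sim hb\,e^{-s}$. Fix $\varepsilon>0$ and an integer $L$.

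*Step 1: cells.* Tile the plane with rectangles of size $2h\times2b$. Removing every $(L+1)$th row and column leaves cells of $L\times L$ tiles. Keep the cells $\mathcal C$ contained in $\mathcal D$. For large $n$, at most $C/(Lhb)$ other tiles meet $\mathcal D$.

On each cell and each leftover tile, freeze $\rho$ and the first argument of $G_2$ at a corner. The resulting change in $G$ has variance $O(n^{-c})$. By Dudley's and the Borell–TIS inequalities it is uniformly $O_p(n^{-c})$, which is absorbed in the definition of $t$.

After rescaling by $(h,b)$, the pair $(G_1,G_2)$ on a cell or tile is now distributed as $(W_1,W_2)$. By Lemma A.3 with $w=\infty$, the leftover tiles contain an exceedance with probability $O(1/L)$.

*Step 2: truncation.* Cover $\mathcal D$ by $C_\varepsilon/b$ rectangles on each of which $\mathbb E\sup G_2\le\varepsilon/2$. Borell–TIS gives

$$P\Big(\sup_{\mathcal D}|G_2|>y_Z+\varepsilon\Big)\le2C_\varepsilon b^{-1}e^{-(y_Z+\varepsilon/2)^2/2}\to0.\tag{A.7}$$

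Let $E_{\mathcal C}^\pm$ be the event of Lemma A.3 on $\mathcal C$, with

$$w=\frac{y_Z\pm\varepsilon-\sqrt{1-\rho}\,t}{\sqrt\rho}.$$

Each $E_{\mathcal C}^-$ implies an exceedance. Conversely, $W_2=\sqrt{1-\rho}\,F+\sqrt\rho\,H$. Outside the event in (A.7), an exceedance on $\mathcal C$ therefore implies $E^+_{\mathcal C}$.

The map $(a,v)\mapsto a\Phi(v/a)$ is Lipschitz for $a>0$, and $t-a_n\to0$. Lemma A.3 and the Hölder continuity of $\sqrt\rho$ and $\sqrt{1-\rho}$ thus give

$$\sum_{\mathcal C}P(E_{\mathcal C}^\pm)=e^{-s}\mathcal A_n+O(\varepsilon+1/L)+o(1).\tag{A.8}$$

As $E^-_{\mathcal C}\subset E^+_{\mathcal C}$, it remains to find the probability that no $E^-_{\mathcal C}$ occurs.

*Step 3: pairs of cells.* Since $W_1=\sqrt\rho\,F-\sqrt{1-\rho}\,H$, the event $E^-_{\mathcal C}$ implies

$$\sup_{\mathcal C}|G_1|>\frac{t-\sqrt{1-\rho}\,(y_Z-\varepsilon)}{\sqrt\rho}\ge\sqrt{t^2-(y_Z-\varepsilon)^2}\ge y_U+c\varepsilon .$$

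The second inequality is Cauchy–Schwarz, and the third uses $t\ge a_n$. By Lemma A.3 with $\rho=1$, we have $P(\sup_{\mathcal C}|G_1|>y_U+c\varepsilon)=o(h)$. This last event is independent of $E^-_{\mathcal C'}$ for $\mathcal C'\ne\mathcal C$. Hence, uniformly,

$$P(E^-_{\mathcal C}\cap E^-_{\mathcal C'})=o(h)\,P(E^-_{\mathcal C'}).$$

A row of cells with a common $z$-range contains $O(1/h)$ cells. By Bonferroni's inequalities, the probability that some $E^-_{\mathcal C}$ occurs in the row is $1+o(1)$ times the sum of the individual probabilities. That sum is $O(b)$. Different rows are independent, so

$$P(\text{no }E^-_{\mathcal C}\text{ occurs})=\exp\Big\{-\sum_{\mathcal C}P(E^-_{\mathcal C})\Big\}+o(1).$$

Use (A.8), and let $n\to\infty$, then $\varepsilon\to0$ and $L\to\infty$. ∎

### A.3. The limit law in all phases

Now let $L=\lceil\log n\rceil$. A *strip* is a set $\mathcal S=[u_0,u_1]\times J\subset\mathcal D$, where $J$ is a closed interval of length at most $3Lb$. Let $\bar\rho=\max_{\mathcal S}\rho$, and let $\chi(y)$ be the $\Phi(y)$-quantile of $\sup_{\mathcal S}|G|$. For $y>0$, define

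$$Q(y,\rho)=\max_{0\le\rho'\le\rho}\big(\sqrt{\rho'}\,y_U+\sqrt{1-\rho'}\,y\big),\qquad\rho_y=\frac{y_U^2}{y_U^2+y^2}.$$

The maximizer is $\min(\rho,\rho_y)$, and $\partial_yQ=\sqrt{1-\min(\rho,\rho_y)}$.

**Lemma A.4.** *Uniformly over strips and $y\in[2y_Z/3,3y_Z/2]$,*

$$\chi(y)=Q(y,\bar\rho)+o(y_Z),\qquad\chi'(y)=\partial_yQ(y,\bar\rho)+o(1),$$

*where $\chi'$ is either one-sided derivative.*

**Proof.** Let $y\in[y_Z/3,3y_Z]$.

*Upper bound.* Put $\eta_k=\sup_{\mathcal S}|G_k|$. Divide the strip into at most $1/h$ pieces of width at most $h$. The expected supremum of $|G_1|$ on each piece is at most $\omega=C\sqrt{\log L}$, and so is $\mathbb E\eta_2$. Put $y_k=(\eta_k-\omega)_+$.

By Borell–TIS and a union bound, the independent variables $(y_1^2-y_U^2)_+/2$ and $y_2^2/2$ are stochastically smaller than a standard exponential variable. Outside an event of probability $(1+y^2/2)e^{-y^2/2}$, we therefore have

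$$y_2\le y,\qquad y_1^2+y_2^2\le y_U^2+y^2 .$$

These inequalities imply $\sqrt\rho\,y_1+\sqrt{1-\rho}\,y_2\le Q(y,\rho)$ for every $\rho$. For $\rho\ge\rho_y$ this is Cauchy–Schwarz. For $\rho<\rho_y$ it holds because $\sqrt\rho\,(y_U^2+y^2-y_2^2)^{1/2}+\sqrt{1-\rho}\,y_2$ increases in $y_2\in[0,y]$. Thus

$$P\Big\{\sup_{\mathcal S}|G|>Q(y,\bar\rho)+2\omega\Big\}\le e^{-y^2/2}n^{o(1)}.\tag{A.9}$$

*Lower bound.* Let $x_*$ maximize $\rho$ on $\mathcal S$, and put $\delta_n=e^{-\sqrt{\log n}}$. Choose at least $\delta_n/(2h)$ points $x_l\in\mathcal S$ within distance $\delta_n$ of $x_*$, with the same $z$-coordinate as $x_*$ and spacing $2h$. The $G_1(x_l)$ are independent. Also $\max_l|G_2(x_l)-G_2(x_*)|\le1$, outside an event of probability $n^Ce^{-c\delta_n^{-\theta}}$, which is smaller than any power of $n$.

If $\bar\rho\le\rho_y$, take $(y_1,y_2)=(y_U,y)$. Otherwise take $(y_1,y_2)=(y_U^2+y^2)^{1/2}(\sqrt{\bar\rho},\sqrt{1-\bar\rho})$. In both cases,

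$$y_1\ge y_U,\qquad y_1^2+y_2^2=y_U^2+y^2,\qquad\sqrt{\bar\rho}\,y_1+\sqrt{1-\bar\rho}\,y_2=Q(y,\bar\rho).$$

The event $\{\max_lG_1(x_l)>y_1,\ G_2(x_*)>y_2\}$ has probability at least $c\delta_nh^{-1}\bar\Phi(y_1)\bar\Phi(y_2)$. Hence

$$P\Big\{\sup_{\mathcal S}|G|>Q(y,\bar\rho)-2\Big\}\ge e^{-y^2/2}n^{-o(1)}.\tag{A.10}$$

Since $Q$ is 1-Lipschitz in $y$, (A.9) and (A.10) prove the first claim on $[y_Z/2,2y_Z]$.

By (T2), $\chi'(y)$ lies between the difference quotients of $\chi$ over $[y-\varepsilon y_Z,y]$ and $[y,y+\varepsilon y_Z]$. The function $\partial_yQ$ is Lipschitz in $y$ with constant $C/y_Z$. For fixed $\varepsilon$, both quotients are therefore $\partial_yQ(y,\bar\rho)+O(\varepsilon)+o(1)$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 2.1(b).** Again we study $G$.

*Step 1: independent strips.* Divide $[z_0,z_1]$ into consecutively numbered intervals of a common length in $[2b,3b]$. Consider the number of the first interval over which $\sup_{\mathcal D}|G|$ is attained. Some residue class modulo $L$ contains this number with probability at most $1/L$. Delete the intervals of that class.

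There remain at most $1/b$ independent strips, with quantile functions $\chi_k$ and maximal shares $\bar\rho_k$. The maximum $\tilde M$ of $|G|$ over these strips equals $\sup_{\mathcal D}|G|$ with probability at least $1-1/L$. It is distributed as $\max_k\chi_k(\mathcal N_k)$, with independent standard normal $\mathcal N_k$.

*Step 2: location.* Put

$$t_n=Q(y_Z,\max\nolimits_{\mathcal D}\rho)=\sqrt{\rho_*}\,y_U+\sqrt{1-\rho_*}\,y_Z.$$

Since $b^{-1}\bar\Phi(y_Z)\to0$, all $\mathcal N_k$ are at most $y_Z$ with probability tending to one.

At least $c\delta_n/(Lb)$ strips lie within distance $\delta_n$ of a maximizer of $\rho$. For these, $\bar\rho_k=\max_{\mathcal D}\rho-o(1)$, and the largest $\mathcal N_k$ is $y_Z(1+o_p(1))$. Lemma A.4 gives $\tilde M=t_n+o_p(y_Z)$.

Define $d_n^*$ as the $e^{-1}$-quantile of $\tilde M$. Then $d_n^*=t_n(1+o(1))$.

*Step 3: fluctuations.* By Lemma A.4 and convexity, every $\chi_k$ has slope at least $c$ on $[2y_Z/3,\infty)$. Moreover, $\chi_k(y_Z)\le t_n+o(y_Z)$. For $t=t_n+o(y_Z)$, the inverse $\psi_k(t)=\chi_k^{-1}(t)$ is thus well defined, Lipschitz and at least $y_Z(1-o(1))$, uniformly in $k$. Consequently,

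$$P(\tilde M\le t)=\prod_k\Phi(\psi_k(t))=\exp\Big\{-(1+o(1))\sum_k\bar\Phi(\psi_k(t))\Big\}.\tag{A.11}$$

The product is continuous at $d_n^*$, so $\sum_k\bar\Phi(\psi_k(d_n^*))\to1$.

Take $t=d_n^*+s/a_n^*$. Strips with $\psi_k(d_n^*)>y_Z+1$ contribute at most $b^{-1}\bar\Phi(y_Z)=o(1)$ to the sum in (A.11), both at $t$ and at $d_n^*$.

For all other strips, $\psi_k(d_n^*)=y_Z(1+o(1))$. Lemma A.4 then gives $Q(y_Z,\bar\rho_k)=t_n+o(y_Z)$. Since

$$Q(y_Z,\rho)=a_n\cos\Big(\arcsin\sqrt{\rho_c}-\arcsin\sqrt{\min(\rho,\rho_c)}\Big),$$

this forces $\min(\bar\rho_k,\rho_c)=\rho_*+o(1)$, uniformly over these strips. By Lemma A.4, the slope of $\chi_k$ between $\psi_k(d_n^*)$ and $\psi_k(t)$ is $\sqrt{1-\rho_*}+o(1)$. Hence

$$\psi_k(t)=\psi_k(d_n^*)+\frac{s+o(1)}{y_Z}.$$

Mills' ratio gives $\bar\Phi(\psi_k(t))=(e^{-s}+o(1))\bar\Phi(\psi_k(d_n^*))$, again uniformly. The sum in (A.11) therefore tends to $e^{-s}$, and (A.4) completes the proof. ∎

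### A.4. Bands and tests

**Proof of Corollary 2.1.** If $mh\to0$, then $\rho\to1$ uniformly, while $1-\rho_c\ge c$. Thus $\mathcal A_n\to|\mathcal D|$, and Theorem 2.1(a) gives the first claim. Since $V^{II}/V^I\asymp(m-1)h$,

$$c(m-1)h\,M_n\le M_n^I-M_n\le C(m-1)h\,M_n .$$

Also $M_n/a_n\to1$ in probability. With probability tending to one, $a_n(M_n^I-M_n)$ therefore lies between two positive multiples of $(m-1)h\log n$. The remaining claims follow along subsequences, because $h\log n\to0$ and the Gumbel distribution function is continuous and strictly increasing. ∎

**Proofs of Theorem 3.1 and Corollary 3.1.** The pilot bandwidths satisfy the first three conditions in A5 and have a smaller $v_n$. Lemmas A.1(ii) and A.2 give, uniformly on $\mathcal D$,

$$\hat\mu-\mu=B+O_p(\sqrt{v_n\log n}),\qquad\hat\mu^{\rm p}-\mu=B\log^2n+O_p(\sqrt{v_n\log n}).$$

Hence $\hat B-B=O_p(\sqrt{v_n}\log^{-3/2}n)$. By Lemma A.1(i), Lemma A.2(iii) and Cauchy–Schwarz,

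$$\frac{\sum_i\hat\xi_i(x)\hat\xi_i(x')}{\sqrt{V(x)V(x')}}=\Sigma(x,x')+O_p(n^{-c}).\tag{A.12}$$

In particular, $\hat V/V=1+O_p(n^{-c})$, and so

$$(\tilde\mu-\mu)/\hat V^{1/2}=\sum_i\zeta_i+O_p(\log^{-3/2}n).$$

Let $F_n$ be the continuous distribution function of the largest absolute coordinate of $N(0,\Sigma)$ on the grid. By Lemma A.1(ii) and (T1), the distribution function of $\sup|\tilde\mu-\mu|/\hat V^{1/2}$ is uniformly $F_n+o(1)$.

Given the data, the bootstrap field is Gaussian. By (A.12) and (T1), the conditional distribution function of its absolute maximum is uniformly $F_n+o_p(1)$. For every small $\varepsilon>0$, the value $\hat c_\alpha$ thus lies between the $(1-\alpha\pm\varepsilon)$-quantiles of $F_n$ with probability tending to one. This proves Theorem 3.1.

For two samples, concatenate the vectors

$$\Big(\frac{V_A}{V_A+V_B}\Big)^{1/2}\zeta_i^A\qquad\text{and}\qquad-\Big(\frac{V_B}{V_A+V_B}\Big)^{1/2}\zeta_i^B .$$

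The combined sequence satisfies the conditions of Lemma A.1. The preceding argument, applied to one-sided maxima, gives

$$P\bigg\{\sup_{\mathcal D}\frac{(\tilde\mu_A-\tilde\mu_B)-(\mu_A-\mu_B)}{(\hat V_A+\hat V_B)^{1/2}}>\hat c^{AB}_\alpha\bigg\}\to\alpha .$$

Any false rejection implies this event, and the two events coincide if $\mu_A=\mu_B$ on $\mathcal D$. Finally, the Gaussian approximation and a union bound over the grid show that the absolute value of the displayed ratio and $\hat c_\alpha^{AB}$ are both at most $C\sqrt{\log n}$, with probability tending to one. This proves the power statement. ∎
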